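# LOCATING AN UNDESIRABLE FACILITY IN THE PLANE: CUTS OF EQUAL NORM ARE FASTER IN THE WORST CASE

Claude

*Autonomous unpublished manuscript*

We study how many iterations the generalized cutting-plane method of Carrizosa and Plastria needs to certify a precision $\varepsilon$. The objective is a strictly decreasing, boundedly lower subdifferentiable function of squared Euclidean distances, and the feasible region is compact and given by a fixed number of linear and spherical constraints.

With shortest lower subgradients, the worst case in $\mathbb R^d$ has order $\varepsilon^{-(d+1)/2}$, hence $\varepsilon^{-3/2}$ in the plane. If the lower subgradients are stretched to a common $L_1$ norm, which weakens the cuts, the planar worst case drops to $\varepsilon^{-5/4}$, up to a power of $\log(1/\varepsilon)$. Both lower bounds use nonconvex functions that depend on $\varepsilon$.

*Key words.* Facility location, lower subdifferentiable functions, cutting planes, iteration complexity, power diagrams, Davenport–Schinzel sequences.

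**1. The model and the question.** For a finite nonempty set $A\subset\mathbb R^d$ of population centers, write $D(x)=(\|x-a\|^2)_{a\in A}$. Carrizosa and Plastria (1998) place an undesirable facility by solving

$$(P)\qquad \min_{x\in S}\varphi(D(x)),$$

where $\varphi$ measures the damage. We work under the following assumptions.

A1. $S$ is nonempty and compact, and is a finite intersection of closed halfspaces and complements of open balls.

A2. $\varphi:\mathbb R_+^A\to\mathbb R$ is strictly decreasing and has, at every point, a lower subgradient of $L_1$ norm at most 1.

Following Plastria (1985), $\eta$ is a *lower subgradient* at $u$ if $\varphi(v)\ge\varphi(u)+\langle\eta,v-u\rangle$ for all $v\in\mathbb R_+^A$ with $\varphi(v)<\varphi(u)$. The bound 1 only fixes the unit of damage. The components of such an $\eta$ are negative (Carrizosa and Plastria 1998, Lemma 4), and $\lambda\eta$ is again a lower subgradient for every $\lambda\ge1$.

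**1.1. The algorithm.** At the iterate $x_k$ the method computes $f_k=\varphi(D(x_k))$ and a lower subgradient $\eta_k$. With $\alpha_k=\|\eta_k\|_1$ and $c_k=-\alpha_k^{-1}\sum_a(\eta_k)_a\,a\in\operatorname{conv}(A)$, the resulting cut is

$$\ell_k(x)=f_k+\langle\eta_k,D(x)-D(x_k)\rangle=f_k-\alpha_k\left(\|x-c_k\|^2-\|x_k-c_k\|^2\right).\tag{1.1}$$

Starting from any $x_1\in S$, one takes for $x_{r+1}$ an optimal solution of

$$z_r=\min_{x\in S}\max_{k\le r}\ell_k(x).\tag{1.2}$$

Ties are broken by any deterministic rule based on the past iterates and cuts. Let $N(\varepsilon)$ be the first $r$ for which $\min_{k\le r+1}f_k-z_r\le\varepsilon$. At that moment the best iterate is known to be $\varepsilon$-optimal.

Carrizosa and Plastria describe two versions. In their §3 the lower subgradients are stretched so that all $\alpha_k$ equal a constant $\alpha$, and (1.2) is solved on an ordinary power diagram. In their §4 the norms are free, and a weighted diagram is needed. They point out that shorter lower subgradients give higher bounds $z_r$, and they expect the shortest ones to save iterations in practice.

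The comparison of bounds is valid for a given list of iterates. However, the norms also decide which iterates come next. We therefore ask which version has the better guarantee on $N(\varepsilon)$.

**1.2. The results.** Put $R_\varepsilon=2+\operatorname{diam}(S\cup A)\sqrt{\alpha/\varepsilon}$. By the *standard data* we mean $S=[0,1]^d$, $x_1=0$, and for $A$ the vertex set of a fixed simplex with $[-2,2]^d$ in its interior.

THEOREM 1. *Let $d\ge1$.*

(1) *Under A1 and A2, if $\alpha_k\le\alpha$ for all $k$, then $N(\varepsilon)\le CR_\varepsilon^{d+1}$, where $C$ depends only on $d$.*

(2) *For the standard data and every small $\varepsilon>0$, there is a $\varphi$ satisfying A2 for which the method with shortest lower subgradients has $N(\varepsilon)\ge c\,\varepsilon^{-(d+1)/2}$, where $c>0$ depends only on $d$.*

THEOREM 2. *Let $d=2$, and let all the lower subgradients used have the same $L_1$ norm $\alpha\ge1$.*

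(1) *Under A1 and A2, $N(\varepsilon)\le CR_\varepsilon^{5/2}\log^7R_\varepsilon$, where $C$ depends only on the number of constraints defining $S$.*

(2) *For the standard data and every small $\varepsilon>0$, there is a $\varphi$ satisfying A2 with $N(\varepsilon)\ge c\,\varepsilon^{-5/4}$, where $c>0$ depends only on $\alpha$.*

In the plane the worst-case exponents are thus $3/2$ for the shortest lower subgradients and $5/4$ for the stretched ones. On the planar instances of Theorem 1, which have three population centers, stretching divides the number of iterations by at least a constant times $\varepsilon^{-1/4}/\log^7(1/\varepsilon)$. The functions in both lower bounds are nonconvex, and we make no comparison for convex $\varphi$ or for typical data.

The method descends from Kelley (1960) and Plastria (1985), and its convergence was proved by Barros and Frenk (1995). Concave quadratic cuts also occur in the covering methods of Breiman and Cutler (1993) and Blanquero and Carrizosa (2000), and in the cutting spheres of Bednarczuk et al. (2024). For tangent cuts of smooth d.c. functions, packing arguments give $O(\varepsilon^{-d/2})$ iterations; see Pirani (2026) for a recent refinement. Such arguments do not apply to (1.1), which need be neither tangent nor a minorant, and the lower bounds above show that their conclusion fails here. We know of no earlier rate for either version of the method.

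In §2 we prove Theorem 1. In §3 we build the slow instance of Theorem 2, and in §4 we prove its upper bound, which is the main step. We write $X\lesssim Y$ for $X\le CY$ with a constant of the kind allowed in the theorem at hand, and $X\asymp Y$ for $X\lesssim Y\lesssim X$.

**2. Lower subgradients of arbitrary norm.** Put $b_k=c_k-x_k$. We begin with a packing lemma for a spherical analogue of the convexly separated sequences of Artstein et al. (2004). Its proof borrows two ideas from polyhedral approximation: observing the points from outside (Dudley 1974), and charging each step to a volume (Kamenev 1992).

LEMMA 3. *Let $R\ge1$, let $x_1,\dots,x_n$ lie in a ball of radius $R$ in $\mathbb R^d$, and let $\|b_k\|\le R$. Suppose that*

$$\|y\|^2-2\langle b_k,y\rangle\ge1\qquad\text{for }y=x_m-x_k,\ k<m.\tag{2.3}$$

*Then $n\lesssim R^{d+1}$.*

PROOF. The set $W_k$ of points $o=x_k+\lambda b_k+w$ with $\frac14\le\lambda\le\frac12$ and $\|w\|\le\frac14$ has volume $\gtrsim1+\|b_k\|$. For $o\in W_k$ and $m>k$,

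$$\|x_m-o\|^2-\|x_k-o\|^2\ge\lambda+(1-\lambda)\|y\|^2-2\langle w,y\rangle\ge\tfrac18 .$$

Hence $\|x_m-o\|-\|x_k-o\|\gtrsim(1+\|b_k\|)^{-1}$. Telescoping gives $\sum_{k:\,o\in W_k}(1+\|b_k\|)^{-1}\lesssim R$ for every $o$. Integrate this over the ball of radius $2R$ that contains all the $W_k$. $\square$

The next lemma turns a prescribed run into an instance of $(P)$.

LEMMA 4. *For the standard data, let $x_k\in S$, $c_k\in[-2,2]^d$, $0<a_k\le1$ and $f_k\in\mathbb R$ be given for $k\le n$. Suppose that, whenever $m\ne k$,*

$$f_m<f_k\quad\text{or}\quad f_m-a_m\left(\|x_k-c_m\|^2-\|x_m-c_m\|^2\right)<f_k.\tag{2.4}$$

*Let $\zeta_k$ be $-a_k$ times the vector of barycentric coordinates of $c_k$. Then there is a $\varphi$ satisfying A2 such that, for each $k$, $\varphi(D(x_k))=f_k$ and the lower subgradients at $D(x_k)$ are exactly the $\lambda\zeta_k$ with $\lambda\ge1$.*

PROOF. Take $\psi(t)=\min\{t,\mu t\}$ with $0<\mu<1$, and set

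$$\varphi_k(u)=f_k+\psi(\langle\zeta_k,u-D(x_k)\rangle),\qquad\varphi=\max_k\varphi_k .$$

This function is strictly decreasing. If $\varphi(v)<\varphi(u)=\varphi_m(u)$, then $\langle\zeta_m,v-u\rangle<0$ and

$$\varphi(v)-\varphi(u)\ge\varphi_m(v)-\varphi_m(u)\ge\langle\zeta_m,v-u\rangle .$$

So $\zeta_m$ is a lower subgradient at $u$, and A2 holds.

For small $\mu$, (2.4) gives $\varphi_m(D(x_k))<f_k$ for all $m\neq k$. Thus $\varphi=\varphi_k$ near $D(x_k)$, which is interior to $\mathbb R^A_+$. A lower subgradient $\eta$ at this point must then satisfy $\langle\eta-\zeta_k,w\rangle\le0$ whenever $\langle\zeta_k,w\rangle<0$. Hence $\eta-\zeta_k$ is a nonnegative multiple of $\zeta_k$. $\square$

PROOF OF THEOREM 1. For $k<m\le N(\varepsilon)$ we have $\ell_k(x_m)\le z_{m-1}<f_k-\varepsilon$. With $\sqrt{\varepsilon/\alpha}$ as the unit of length, this implies (2.3). Lemma 3 gives Part 1.

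For Part 2, prescribe

$$f_k=-\varepsilon(1-1/k),\qquad c_k=2x_k,\qquad\alpha_1=12\varepsilon,\qquad\alpha_k=1\ \ (k\ge2).$$

Generate $x_k$ by (1.2) for as long as $z_{k-1}\le-3\varepsilon$. By Lemma 3 this yields finitely many points $x_1,\dots,x_n$. Condition (2.4) holds with $a_k=\alpha_k$, through its first alternative if $m>k$ and its second if $m<k$. We thus have a run with shortest lower subgradients, and $N(\varepsilon)\ge n$.

Here $-\ell_1(w)=12\varepsilon\|w\|^2$, while for $k\ge2$

$$-\ell_k(w)\ge2\|w-x_k\|^2+\|x_k\|^2-\|w\|^2 .$$

Let $w\in S$ with $\|w\|\ge\frac12$. Since $z_n>-3\varepsilon$, there is a first $k$ with $\ell_k(w)>\ell_1(w)$. Then $\ell_1(x_k)\le z_{k-1}\le\ell_1(w)$, so $\|x_k\|\ge\|w\|$. It follows that

$$0\le\|x_k\|^2-\|w\|^2\le12d\varepsilon,\qquad\|w-x_k\|^2\le6d\varepsilon .$$

For a given $k$, these points $w$ fill a volume $\lesssim\varepsilon^{(d+1)/2}$. Hence $n\gtrsim\varepsilon^{-(d+1)/2}$. $\square$

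In this instance one very flat cut makes the iterates sweep all of $S$ in thin layers. With equal norms no such cut exists, but short flat ridges can still be assembled from several cuts.

**3. Equal norms in the plane: a slow instance.** We shall create about $1/\varepsilon$ ridges of length about $\varepsilon^{3/4}$, and make the method advance along them in steps of about $\varepsilon$.

PROOF OF THEOREM 2, PART 2. Let $h$ be the power of $\frac12$ with $5\varepsilon\le h^2<20\varepsilon$, and set

$$H=h/\sqrt2,\qquad\sigma=h^2/(100\alpha),\qquad L=\sqrt{\sigma h/10}.$$

Write $e=(1,0)$ and $x^1=\langle e,x\rangle$. Let $\Lambda=S\cap h\mathbb Z^2$, and let $\chi(c)$ be 1 on the *even* points $c\in2h\mathbb Z^2$ and 0 elsewhere. For $c\in\Lambda$ define

$$\omega_c=\sigma(1+c^1)-2HL\chi(c).$$

For small $\varepsilon$ we have $\sigma/2\le\omega_c\le2\sigma$. All cuts have $\alpha_k=\alpha$, and we prescribe them in two phases.

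*First phase.* Let $c_k$ be the point of $\Lambda$ nearest to $x_k$, and let $f_k=\alpha(\omega_{c_k}-\|x_k-c_k\|^2)$. Then $-\ell_k(x)/\alpha=\|x-c_k\|^2-\omega_{c_k}$. We claim that the first $|\Lambda|$ centers are distinct and satisfy $\|x_k-c_k\|\le3\sigma/h$, so that $0<f_k\le h^2/50$.

The first two iterates are $(0,0)$ and $(1,1)$. The diagonal joining them splits $S$ into two right isosceles triangles. Bisect all triangles by their altitudes, repeatedly, until the vertex set is $\Lambda$.

Consider a stage at which the legs have length $\lambda\ge h$. Suppose that the set $\Gamma$ of centers used so far consists of vertices and contains the ends of all hypotenuses, but misses some vertex. That vertex is at distance at least $\lambda$ from $\Gamma$, so the next iterate $x$ has $\operatorname{dist}(x,\Gamma)^2\ge\lambda^2-2\sigma$. Let $a$ be the right-angled vertex of a triangle containing $x$, and let $\xi_1\ge\xi_2$ be the coordinates of $x-a$ along the legs. Since $\xi_1+\xi_2\le\lambda$,

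$$\operatorname{dist}(x,\Gamma)^2\le(\lambda-\xi_1)^2+\xi_2^2\le\lambda^2-\lambda\xi_1\le\lambda^2-\lambda\|x-a\|/\sqrt2 .$$

Thus $\|x-a\|\le3\sigma/h$ and $a\notin\Gamma$. The claim follows by induction.

*The ridges.* After these $|\Lambda|$ steps, the function $Q=\min_k(-\ell_k/\alpha)$ equals

$$Q(x)=\Pi(x')-\sigma x^1-\sigma-\sigma^2/4,\tag{3.5}$$

where $x'=x+\frac\sigma2e$ and $\Pi(x)=\min_{c\in\Lambda}(\|x-c\|^2+2HL\chi(c))$.

Each lattice square has one even corner. Use orthonormal coordinates $(t,\nu)$ centered in the square, with that corner at $(-H,0)$. The four corners give

$$\Pi\le H^2+t^2+\nu^2-2H\Delta,\qquad\Delta=\max\{|\nu|,\,t,\,-t-L\}.$$

Equality holds on the *ridge* $\nu=0$, $-L\le t\le0$. Let $\bar t$ be the projection of $t$ onto $[-L,0]$. Then $\Delta=\max\{|\nu|,|t-\bar t|\}$, and $t^2+\nu^2-\bar t^{\,2}\le(H+L)\Delta$ because $|t|+|\nu|\le H$. Therefore

$$\Pi\le H^2+\bar t^{\,2}-H\Delta/2.\tag{3.6}$$

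In particular $\Pi(x')\le H^2+L^2$ for all $x\in S$. (If $x'\notin S$, then $\Pi(x')\le h^2/4+\sigma^2/4+2HL\le H^2$.)

Half of the columns of squares have their even corners on the left. On each ridge in these columns choose points $w'$ spaced $h^2$ apart, and call the points $w=w'-\frac\sigma2e$ *marks*. There are $\gtrsim L/h^4\asymp\varepsilon^{-5/4}$ marks, and each has $h^2/4\le Q(w)\le h^2$. For a mark $w$ and $x\in S$ we claim that

$$Q(x)\ge Q(w)\ \Longrightarrow\ x^1\le w^1+h^2.\tag{3.7}$$

Indeed, if $x^1>w^1$, then (3.5) gives $0<\sigma(x^1-w^1)\le\Pi(x')-\Pi(w')\le L^2$. So $x^1-w^1\le h/10$, and $x'$ lies in the column of $w'$. By (3.6), the value $\bar t$ of $x'$ is at most the $t$-coordinate of $w'$, and $\Delta\le2L^2/H$. Hence $x^1-w^1\le\sqrt2\,\Delta\le h^2$.

*Second phase.* For as long as $-z_{k-1}/\alpha\ge h^2/4$, put $c_k=x_k-e$ and $f_k=-(1-1/k)h^2/100$. By Lemma 3 this phase ends. For every mark $w$ there is therefore a first $k$ with $-\ell_k(w)/\alpha<Q(w)$, and then $Q(x_k)\ge-z_{k-1}/\alpha\ge Q(w)$. For $y=w-x_k$, (3.7) and (1.1) give

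$$y^1\ge-h^2,\qquad\|y\|^2+2y^1\le h^2 .$$

Thus $\|y\|\le2h$ and $|y^1|\le h^2$. For a given $k$ only a bounded number of marks satisfy these two inequalities. So the phase has $\gtrsim\varepsilon^{-5/4}$ steps, and throughout both phases the gap between the bounds exceeds $h^2/5\ge\varepsilon$.

It remains to verify (2.4) with $a_k=1$. If $m>k$ and $m$ belongs to the second phase, then $f_m<f_k$. In every other case $\|x_k-c_m\|^2-\|x_m-c_m\|^2\ge h^2/5$, whereas $|f_m-f_k|\le0.03h^2$. Lemma 4 now provides a function $\varphi$ whose only lower subgradient of $L_1$ norm $\alpha$ at $D(x_k)$ yields the prescribed cut. $\square$

**4. Equal norms in the plane: the upper bound.** We now show that no run is substantially longer than that of §3.

**4.1. Greedy sequences.** Consider a finite sequence of points $x_k\in S\subset\mathbb R^2$ and functions

$$q_k(x)=\|x-c_k\|^2-\omega_k,\qquad\omega_k\ge\|x_k-c_k\|^2 ,$$

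which we again call cuts. The sequence is *greedy* if each $x_k$, $k\ge2$, maximizes $\min_{i<k}q_i$ over $S$, and the maximum $\delta_k$ is at least 1. We call $\delta_k$ the *depth* of $x_k$ and put $\delta_1=\infty$. Depths do not increase.

The iterates $x_1,\dots,x_{N(\varepsilon)}$ of Theorem 2 form such a sequence: take $q_k=(U-\ell_k)/\varepsilon$ with $U=\min_{k\le N(\varepsilon)}f_k$, and use $\sqrt{\varepsilon/\alpha}$ as the unit of length.

For two indices $2\le k<m$ we always write

$$y=x_m-x_k,\qquad\tau=\delta_k-\delta_m\ge0 .$$

Since $q_k(x_m)\ge1$ and $q_k(x_k)\le0$, inequality (2.3) holds. A cut $i<k$ is *active* at $x_k$ if $q_i(x_k)=\delta_k$. In that case $g=c_i-x_k$ satisfies $\|g\|^2\ge1+\|b_i\|^2$ and

$$2\langle g,y\rangle\le\|y\|^2+\tau,\tag{4.8}$$

with equality if $i$ is also active at $x_m$.

Let $F(R)$ be the largest possible number of indices of a greedy sequence with $\|b_k\|\le R$ and with $x_k$ in one disk of radius $R$. Here $S$ ranges over the sets satisfying A1 with the given number of constraints. Then $N(\varepsilon)\le F(R_\varepsilon)$, and $F(R)\lesssim R^3$ for $R\ge1$ by Lemma 3. We must bound the finite number

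$$K=\sup_{1\le R\le R_\varepsilon}F(R)/R^{5/2}.$$

Let $R_0$ be a large absolute constant and $R_0\le R\le R_\varepsilon$. A *block of size $R$* is a set of indices of a greedy sequence such that

- the points $x_k$ are interior to $S$ and lie in a disk of radius $R/100$;
- $1\le\delta_k<4$ and $R/2<\|b_k\|\le R$;
- the directions $e_k=-b_k/\|b_k\|$ are within an angle $1/100$ of one unit vector $e$.

PROPOSITION 5. *A block of size $R$ has $\lesssim R^{5/2}\left(\log^4R+\sqrt K\log^{7/2}R\right)$ elements.*

We fix a block until this is proved. First we show that the iterates of a block stay near a typical point only for a short range of depths.

LEMMA 6. *Let $0<L\le R$. Let $T(o)$ be the difference between the largest and the smallest depth of the iterates of the block within distance $2L$ of $o$, and 0 if there are none. Then $\int T(o)\,do\lesssim LR$.*

PROOF. For a number $t$, let $O_t$ be the set of points $o$ having such iterates both of depth above $t$ and of depth below $t$. Suppose that $o$ and $o+\lambda e$ lie in $O_t$, with $\lambda\ge10L$. Choose $x_k$ near $o+\lambda e$ and $x_m$ near $o$ with $\delta_k>t>\delta_m$, so that $k<m$. The angle between $y$ and $b_k$ is less than $\pi/3$, and $\|y\|<\|b_k\|$. This contradicts (2.3).

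So $O_t$ meets each line parallel to $e$ in length at most $10L$, and its area is $\lesssim LR$. Integrate over $1<t<4$. $\square$

LEMMA 7. *Let $1\le\rho\le R$, and let $B$ be a subset of the block such that*

$$\langle e_k,y\rangle\lesssim\theta\|y\|+(\|y\|^2+\tau)/\rho\qquad\text{for }k<m\text{ in }B.\tag{4.9}$$

*If $\theta\ge0$ is below a constant $\theta_0>0$ depending on the constant in (4.9), then $|B|\lesssim R^{5/2}+\theta R^3/\rho$.*

PROOF. Take $L=c\rho$ with a small constant $c$. Consider $k<m$ in $B$ whose iterates are within $2L$ of a point $o$ and have $\tau\le c\rho/R$. By (2.3), $\langle e_k,y\rangle\ge1/(2R)-\|y\|^2/R$. Comparing with (4.9), we obtain

$$1/R+|\langle e_k,y\rangle|\lesssim\theta\|y\|+\|y\|^2/\rho\le(\theta_0+4c)\|y\| ,$$

with a constant independent of $c$ once $c$ is small. Hence $\|y\|\gtrsim1/M$, where $M=\theta R+\sqrt{R/\rho}$. Moreover, the component of $y$ orthogonal to $e$ has length at least $\|y\|/2$.

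The number of iterates of $B$ within $2L$ of $o$ is therefore $\lesssim(1+RT(o)/\rho)\rho M$. Integrating over $o$ and using Lemma 6 gives $|B|\rho^2\lesssim R^2\rho M$. $\square$

**4.2. Flat iterates.** Let $k$ belong to the block. The vectors $c_i-x_k$ of the active cuts do not all lie in a closed halfplane through 0. Otherwise all active $q_i$ would strictly increase in some direction, whereas $x_k$ is an interior maximizer. So $e_k$ lies in the cone of two of these vectors, $u_k$ and $v_k$, which form an angle $\pi-\gamma_k<\pi$.

Let $v_k$ be the one making the smaller angle with $e_k$, and denote this angle by $\beta_k\le\pi/2$. We call the cut of $v_k$ the *front cut* of $k$, and that of $u_k$ its *rear cut*. The index $k$ is *flat* if

$$\gamma_k\le\beta_k/10\quad\text{and}\quad\beta_k\ge R^{-1/2}.$$

LEMMA 8. *The block has $\lesssim R^{5/2}$ indices that are not flat.*

PROOF. By Lemma 7, it suffices to verify (4.9) with $\rho=1$ and $\theta=R^{-1/2}$. If $\beta_k<R^{-1/2}$, use (4.8) for $v_k$. If $\gamma_k>\beta_k/10$, write

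$$e_k=\frac{\sin\beta_k}{\sin\gamma_k}\frac{u_k}{\|u_k\|}+\frac{\sin(\pi-\beta_k-\gamma_k)}{\sin\gamma_k}\frac{v_k}{\|v_k\|}.$$

Both coefficients are nonnegative and bounded. For $\gamma_k\le\pi/2$ this follows from $\beta_k<10\gamma_k$. For $\gamma_k>\pi/2$ the angles in the numerators are at most $\pi-\gamma_k<\pi/2$. Now use (4.8) for $u_k$ and $v_k$. $\square$

Divide the flat indices into $O(\log^3R)$ *classes*. Within a class the sign of $\det(b_k,u_k)$ is constant, and

$$\theta\le\beta_k<2\theta,\qquad\rho_u\le\min\{\|u_k\|,R\}<2\rho_u,\qquad\rho_v\le\min\{\|v_k\|,R\}<2\rho_v ,$$

where $\theta\ge R^{-1/2}$ and $\rho_u,\rho_v\ge1$. Fix a class $B$ and put $\rho=\max\{\rho_u,\rho_v\}$. After a reflection we may assume that, measured counterclockwise from $b_k$, the vector $u_k$ has angle $\beta_k+\gamma_k$ and $-v_k$ has angle $\beta_k$.

For a small absolute constant $c$, choose $L\in\{c\rho,\,c\rho/16\}$ such that $\rho_u\notin(L/4,4L)$. Thus $L\asymp\rho\ge1$. Let $W_k$ be the set of points $o=x_k+p$ such that $L\le\|p\|\le2L$ and the angle of $p$ from $b_k$ lies in

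$$[\beta_k/4,\ \beta_k/2]\ \text{ if }\rho_u\ge\rho_v,\qquad[-\beta_k/2,\ -\beta_k/4]\ \text{ otherwise.}$$

This set has area $\asymp\theta L^2$. For $o\in W_k$, the counterclockwise angles from $p$ satisfy

$$\angle(p,u_k),\ \angle(p,-v_k)\in[0.5\beta_k,\ 1.6\beta_k]\subset(0,\ 0.8\pi].\tag{4.10}$$

In particular $x_k$ lies in the triangle with vertices $o$, $x_k+u_k$ and $x_k+v_k$.

The *chain* of a point $o$ is $B(o)=\{k\in B:o\in W_k\}$. We measure progress along it by

$$s_k=(\|x_k-o\|^2-\delta_k)/L .$$

LEMMA 9. *For $k<m$ in $B(o)$,*

$$s_m-s_k\gtrsim1/R+\theta\|y\|.\tag{4.11}$$

*Moreover,*

$$|B|\lesssim R^3/(\theta\rho)\qquad\text{and}\qquad|B|\lesssim R^{5/2}+\theta R^3/\rho_v.\tag{4.12}$$

PROOF. With $p=o-x_k$ we have

$$L(s_m-s_k)=\|y\|^2-2\langle p,y\rangle+\tau.\tag{4.13}$$

Let $g=u_k$ if $\rho_u\ge\rho_v$, and $g=v_k$ otherwise. The vector $p'=p+\theta Ly/(10\|y\|)$ has length $\asymp L$. It makes an angle between $\beta_k/12$ and $2\beta_k/3$ with $b_k$, on the side of $g$. The three angles between $b_k$, $p'$ and $g$ all have sines $\asymp\theta$. So $p'=\lambda b_k+\mu g$ with $\lambda\|b_k\|\asymp\mu\|g\|\asymp L$, and these constants do not depend on $c$. For small $c$ we get $\lambda+\mu\le1$. Then (2.3) and (4.8) give

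$$L(s_m-s_k)-\theta L\|y\|/5=\|y\|^2-2\langle p',y\rangle+\tau\ge\lambda\gtrsim L/R,$$

which is (4.11).

Along a chain, $s_k$ stays in an interval of length $\lesssim L$, so $|B(o)|\lesssim LR$. Integration over $o$ gives $\theta L^2|B|\lesssim LR^3$, the first bound in (4.12). The second follows from the first if $\theta\ge\theta_0$. Otherwise it follows from Lemma 7, since (4.8) for $v_k$ gives (4.9) with $\rho_v$ in place of $\rho$. $\square$

**4.3. The length of a chain.** Along an edge of a power diagram the function $\min_i q_i$ is a parabola. A chain can therefore advance with little loss of depth only by changing edges often. The next lemma shows that it then needs many different cuts.

LEMMA 10. *Suppose that $\rho\le R/8$. Let $n(o)$ be the number of distinct rear and front cuts of the indices in $B(o)$. Then*

$$|B(o)|\lesssim n(o)\log R+RT(o)+\theta R\sqrt{T(o)\,n(o)\log R}.$$

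PROOF. Let $\kappa>0$ be a small absolute constant; the implied constants in Steps 1 and 2 do not depend on it. The first index of the chain is a *leader*. After a leader $k$, the next leader is the first later index $m$ of the chain with

$$\delta_k-\delta_m\le\kappa\min\left\{s_m-s_k,\ (s_m-s_k)^2/\theta^2\right\}.\tag{4.14}$$

The right side is a superadditive function of $s_m-s_k$, so (4.14) holds for any two leaders.

Group each leader $k$ with the indices that follow it before the next leader. These indices violate (4.14). If $\tau_k$ is the loss of depth within the group, then by (4.11) the group has $\lesssim1+R(\tau_k+\theta\sqrt{\tau_k})$ elements. Also $\sum\tau_k\le T(o)$. By the Cauchy–Schwarz inequality, it suffices to show that there are $\lesssim n(o)\log R$ leaders.

*Step 1.* Let $k<m$ be leaders with the same rear cut $i$, or with the same front cut $i$. Write $\rho'$ for $\rho_u$ or $\rho_v$ accordingly, and $\Delta=s_m-s_k$. We claim that

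$$\Delta\lesssim\theta^2\rho',\qquad\Delta\lesssim\theta\|y\|.\tag{4.15}$$

At either iterate $x$, put $r=\|x-o\|\in[L,2L]$ and $t=\|x-c_i\|\in[\rho',2\rho')$. By (4.10),

$$\|c_i-o\|^2=(r\mp t)^2+O(\theta^2L\rho'),$$

with the upper sign for a rear cut. By the choice of $L$, the number $r\mp t$ has the same sign at both iterates and absolute value $\gtrsim L$. So it changes by $O(\theta^2\rho')$ between them. The number $t^2$ changes by $\tau$, hence $t$ changes by at most $\tau$. It follows that $\Delta\lesssim\theta^2\rho'+\tau$. Since $\tau\le\kappa\Delta$, the first bound holds.

By (4.11) we now have $\|y\|\lesssim\theta\rho'\lesssim\theta L$. Equality in (4.8), together with (4.10), gives

$$|\langle p,y\rangle|\lesssim L\left(\theta\|y\|+(\|y\|^2+\tau)/\rho'\right)\lesssim L(\theta\|y\|+\tau).$$

Then (4.13) yields $\Delta\lesssim\theta\|y\|+\tau$, and the second bound follows in the same way.

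*Step 2.* With $k,m$ as in Step 1, let $l$ be a leader between them. Put $\lambda=(s_l-s_k)/\Delta\in(0,1)$ and

$$x^*=(1-\lambda)x_k+\lambda x_m,\qquad\delta^*=(1-\lambda)\delta_k+\lambda\delta_m-\lambda(1-\lambda)\|y\|^2 .$$

By (4.14) and (4.15), $\delta_k-\delta_l\lesssim\kappa\lambda^2\|y\|^2$. For small $\kappa$, therefore,

$$\delta^*-\delta_l\le(1-\lambda)\left(\delta_k-\delta_l-\lambda\|y\|^2\right)<0 .$$

Every function $q$ that is the sum of $\|x\|^2$ and an affine function satisfies

$$q(x^*)-\delta^*=(1-\lambda)(q(x_k)-\delta_k)+\lambda(q(x_m)-\delta_m).$$

For $q(x)=\|x-o\|^2$ this reads $\|x^*-o\|^2-\delta^*=\|x_l-o\|^2-\delta_l$. So $x^*$ is closer to $o$ than $x_l$ is, and $\xi=x_l-x^*$ satisfies

$$\langle x_l-o,\xi\rangle>0.\tag{4.16}$$

For any cut $j$ put $g_j=c_j-o$. The function $q_j(x)-\|x-o\|^2$ is affine with gradient $-2g_j$. Hence

$$2\langle g_j,\xi\rangle=(1-\lambda)(q_j(x_k)-\delta_k)+\lambda(q_j(x_m)-\delta_m)-(q_j(x_l)-\delta_l).\tag{4.17}$$

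As a first consequence, *no three leaders share both their rear cut $i$ and their front cut $j$*. Otherwise (4.17) would make $\xi$ orthogonal to $g_i$ and $g_j$. Since $x_l$ lies in the triangle $o,c_i,c_j$, this contradicts (4.16).

*Step 3.* Give a leader $k$ with rear cut $i$ the *rear label* $(i,\lfloor s_k/(\kappa\theta^2\rho_u)\rfloor)$. Define front labels likewise, using $\rho_v$. By (4.15) there are $\lesssim n(o)$ labels. We claim that neither sequence of labels contains five terms alternating between two distinct labels.

Suppose that leaders $k_0<\dots<k_4$ do so. Since $s_k$ increases, the two labels belong to different cuts: say $j$ at $k_0,k_2,k_4$ and $i$ at $k_1,k_3$. Both cuts precede $k_1$.

By (4.10), at each of these leaders the determinant of $x_k-o$ with the vector $g_i$ or $g_j$ of its own cut has absolute value $\gtrsim\theta L\rho'$. Its sign is the same at all five. We take it to be positive; the other case is symmetric. By (4.11), iterates between two occurrences of a label are within $O(\kappa\theta\rho')$ of each other, and $\|g_i\|,\|g_j\|\lesssim L$. So for small $\kappa$,

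$$\det(w,g_i)>0\quad\text{and}\quad\det(w,g_j)>0\qquad\text{for }w=x_{k_2}-o\text{ and for }w=x_{k_3}-o .$$

Apply Step 2 to $(k_1,k_2,k_3)$. By (4.17), $\langle g_i,\xi\rangle\le0\le\langle g_j,\xi\rangle$. With $w=x_{k_2}-o$, Cramer's identity gives

$$\det(g_i,g_j)\langle w,\xi\rangle=\det(w,g_j)\langle g_i,\xi\rangle-\det(w,g_i)\langle g_j,\xi\rangle\le0.\tag{4.18}$$

Hence $\det(g_i,g_j)\le0$ by (4.16). The triple $(k_2,k_3,k_4)$ gives the opposite inequality, so $g_i$ and $g_j$ are parallel.

Now (4.18) forces $\langle g_i,\xi\rangle=\langle g_j,\xi\rangle=0$. By (4.17), both cuts are active at both $x_{k_1}$ and $x_{k_2}$. The affine function $q_i-q_j$ vanishes at these two points, and it is not identically zero because a greedy sequence never repeats a cut. So $g_j-g_i$ is nonzero and orthogonal to $x_{k_2}-x_{k_1}$, and the parallel vector $g_i$ is orthogonal to it too. Then $q_i(x)-\|x-o\|^2$ takes the same value at the two points. This means $s_{k_1}=s_{k_2}$, contrary to (4.11), and proves the claim.

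Davenport and Schinzel (1965) showed that a sequence on $n\ge2$ symbols, with no two adjacent terms equal and no alternating subsequence of length five, has length $O(n\log n)$. Since $n(o)\lesssim R^3$, each of the two labels changes $\lesssim n(o)\log R$ times. By Step 2, some label changes among any three consecutive leaders. This gives the required bound on the number of leaders. $\square$

LEMMA 11. *If $\rho\le R/8$, then*

$$|B|\lesssim\left(R^{5/2}+R^2\rho_v/\theta+KR^2\sqrt\rho\right)\log R .$$

PROOF. A rear cut $i$ of an index $k\in B$ has $\|b_i\|\le2\rho_u$ and $\|x_i-x_k\|\le4\rho_u$. The number of rear cuts is therefore

$$\lesssim(R/\rho_u)^2F(2\rho_u)\lesssim R^2\min\{\rho,K\sqrt\rho\}.$$

Likewise there are $\lesssim R^2\rho_v$ front cuts. The points $o$ whose chain uses a given front cut lie within $O(L)$ of its center, so they fill an area $\lesssim L^2$.

For a rear cut this area is only $\lesssim\theta L^2$. To see this, let $k$ be the first index of $B$ with that rear cut, and let $m$ be a later one. We have $2\langle u_k,y\rangle\ge\|y\|^2\ge2\langle b_k,y\rangle$ and $\|u_k\|\le\|b_k\|/2$. Thus

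$$\frac{\|y\|^2}{4\|u_k\|}\le\left\langle\frac{u_k}{\|u_k\|}-\frac{b_k}{\|b_k\|},\,y\right\rangle\lesssim\theta\|y\| .$$

So $\|y\|\lesssim\theta\rho_u$, and $u_m=u_k-y$ makes an angle $O(\theta)$ with $u_k$. By (4.10), all these sets $W_m$ lie in one rectangle with sides $O(L)$ and $O(\theta L)$.

Altogether,

$$\int n(o)\,do\lesssim L^2R^2\left(\rho_v+\theta\min\{\rho,K\sqrt\rho\}\right)\lesssim L^3R^2 .$$

Integrate the bound of Lemma 10, using Lemma 6 and the Cauchy–Schwarz inequality:

$$\theta L^2|B|\lesssim L^2R^2(\rho_v+\theta K\sqrt\rho)\log R+LR^2+\theta R\sqrt{LR\cdot L^3R^2\log R}.$$

Divide by $\theta L^2$ and recall that $\theta\ge R^{-1/2}$ and $L\gtrsim1$. $\square$

PROOF OF PROPOSITION 5. By Lemma 8 it suffices to show that every class satisfies

$$|B|\lesssim R^{5/2}\left(\log R+\sqrt{K\log R}\right).\tag{4.19}$$

If $\theta\le\rho_vR^{-1/2}$, this follows from the second bound in (4.12). Otherwise that bound gives $|B|\lesssim\theta R^3$. Its geometric mean with the first bound is

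$$|B|\lesssim R^3/\sqrt\rho,\tag{4.20}$$

which settles the case $\rho>R/8$. If $\rho\le R/8$, Lemma 11 shows that either $|B|\lesssim R^{5/2}\log R$ or $|B|\lesssim KR^2\sqrt\rho\,\log R$. In the latter case, the geometric mean with (4.20) gives (4.19). $\square$

PROOF OF THEOREM 2, PART 1. Let $1\le r\le R_\varepsilon$, and consider a set of indices counted by $F(r)$. By (2.3) their iterates are at least $1/(3r)$ apart. The boundary of $S$ lies on a fixed number of lines and circles, each of length at most $2\pi r$ inside the disk. So it carries $\lesssim r^2$ of the iterates.

All the indices but the first have $\delta_k\le9r^2$. Sort the interior ones into the ranges $4^j\le\delta_k<4^{j+1}$, where $1\le2^j\le3r$. For each $j$, divide lengths by $2^j$, divide the cuts by $4^j$, and discard the terms whose depth falls below 1. The sequence remains greedy.

Put $r_j=\max\{1,2^{-j}r\}$. After this rescaling, the indices of range $j$ with $\|b_k\|\le R_0$ number $\lesssim r_j^2$, by Lemma 3 applied in disks of radius $R_0$. The others fall into $O((r_j/R)^2)$ blocks of size $R$, for each $R=r_j,r_j/2,\dots$ not smaller than $R_0$. Apply Proposition 5 and sum the geometric series in $R$ and in $j$. Taking the supremum over $r$, we obtain

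$$K\lesssim\log^4R_\varepsilon+\sqrt K\log^{7/2}R_\varepsilon .$$

As $K$ is finite, $K\lesssim\log^7R_\varepsilon$. Hence $N(\varepsilon)\le F(R_\varepsilon)\lesssim R_\varepsilon^{5/2}\log^7R_\varepsilon$. $\square$

In the plane, then, the version with the simpler subproblems also has the better worst-case iteration count, and its upper bound remains valid in the presence of circular protection areas. We have not determined whether the logarithmic factor in Theorem 2 is needed, nor the exponent for equal norms when $d\ge3$.
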